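\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Gal}{Gal}

\title{An Abel--Ruffini Theorem for the Rank Structure of Normal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

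\begin{document}
\maketitle

\begin{abstract}
We determine how far a generic normal matrix can be condensed before its eigenvalues are computed. We work in exact arithmetic and consider algorithms that use finitely many arithmetic operations, radicals, and eigenvalue decompositions of order less than $p$. For almost every real normal matrix of order $n=2p\geq 12$ without real eigenvalues, every unitarily similar matrix $B$ that such an algorithm can produce satisfies
\[
\rank(B_{k+1:n,1:k})\,\rank(B_{1:k,k+1:n})\geq\min\{k,n-k\},\qquad 0<k<n.
\]
This inequality is sharp for each $k$. We also find exactly which quasiseparable orders and which block tridiagonal forms can be reached. We extend the results to matrices with real eigenvalues and to complex normal matrices. It follows that, for almost every input, the condensed form of Elsner and Ikramov has the least possible block size, and that any analogue of the Schur parametric form of unitary matrices needs at least a constant times $n^{3/2}$ factors. The main tool is an isoperimetric inequality for subspaces of the field generated by an eigenvalue.
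\end{abstract}

\noindent\textbf{Key words.} Normal matrices, condensed forms, quasiseparable matrices, block tridiagonal matrices, finite algorithms, Galois theory.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 15A21, 15A27, 12F10.

\section{Introduction}
Dense eigensolvers usually have two phases. A direct phase, made of finitely many arithmetic operations and square roots, brings the matrix to a condensed form by a unitary similarity. An iterative phase then works on this form. For some classes of matrices, the direct phase leaves only $\mathcal{O}(n)$ numbers. Symmetric and skew-symmetric matrices become tridiagonal \cite{WG}. Unitary matrices become five-diagonal \cite{BGE,CMV}, or a product of $n$ elementary factors called the Schur parametric form \cite{Gragg}. The off-diagonal blocks of all these forms have rank at most two. Low rank is what divide-and-conquer methods \cite{Cuppen} and quasiseparable representations \cite{EG} exploit.

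The three classes consist of normal matrices, but the Hessenberg form of a general normal matrix is dense. Recent methods avoid it by condensing another matrix. For a real normal matrix $A$ with $p$ pairs of nonreal eigenvalues, Mataigne and Gallivan \cite{MG} tridiagonalize the skew-symmetric part. If the nonreal eigenvalues have distinct imaginary parts, one bidiagonal singular value decomposition (SVD) of order $p$ then gives the associated Schur vectors. For complex matrices, He and Kressner \cite{HK} diagonalize a random Hermitian combination of $A$ and $A^*$. In neither method does $A$ itself reach a condensed form before the iterative phase. This paper asks how much of this is unavoidable.

The best known general reduction is due to Elsner and Ikramov \cite{EI}; see also \cite{Huhtanen,BDG}. It orthogonalizes the vectors $A^i(A^*)^jv$ by increasing $i+j$ and gives a block tridiagonal matrix with blocks of order at most about $\sqrt{2n}$. The blocks have order at most $m$ if the spectrum lies on an algebraic curve of degree $m$. In the other direction, an irreducible tridiagonal normal matrix has collinear eigenvalues \cite{FM,Huckle}. With the Abel--Ruffini theorem, this already excludes a general finite tridiagonalization. Extensions of the collinearity property to band matrices are given in \cite{Ikramov}; see the account in \cite{BDG}. Short recurrences in the Arnoldi process are tied to $A^*$ being a polynomial or a rational function of $A$ of low degree \cite{FM,BM}. These results concern particular zero patterns or particular processes. We know of no earlier sharp lower bound for all finite algorithms, and of none that covers rank structures.

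\paragraph{Contributions.} We allow any exact algorithm that uses finitely many arithmetic operations, comparisons, radicals, and calls to an eigensolver on matrices of order less than $p$. For almost every real normal matrix of order $n=2p\geq12$ without real eigenvalues, we prove the following about the unitarily similar matrices $B$ that it can produce.
\begin{itemize}
\item At a given position $k$, the two off-diagonal blocks of $B$ can have ranks at most $a$ and $b$ if and only if $ab\geq\min\{k,n-k\}$.
\item Ranks at most $a\geq1$ and $b\geq 1$ can be reached at all positions simultaneously if and only if $(a+1)(b+1)>n$, or $a=b$ and $(a+1)(a+2)>n$. The construction uses complex arithmetic and the roots of small polynomials. With real arithmetic and square roots only, it gives $a$ and $b+1$.
\item $B$ can be block tridiagonal with blocks of order at most $m$ if and only if $m\geq\lceil 2\sqrt{p+1}\,\rceil-2$. The process of \cite{EI} attains this value.
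\end{itemize}
Theorem~\ref{thm:main} also treats real eigenvalues and complex matrices. The limit on the eigensolver cannot be relaxed, because one SVD of order $p$ gives the real Schur form \cite{MG}. The lower bounds come from three theorems that hold for \emph{every} normal matrix. They turn low off-diagonal ranks into an equation $f(\lambda,\overline\lambda)=0$ of low degree for an eigenvalue $\lambda$, with coefficients in the field of the matrix entries. Our lower bounds do not address approximate reductions or the number of nonzeros in an irregular sparsity pattern.

Several ingredients are borrowed. The use of submodularity and of a minimal subspace follows Hamidoune's isoperimetric method, in the linear version of Bachoc, Serra and Z\'emor \cite{BSZ}. Obtaining a relation between commuting operators as a determinant goes back to Burchnall and Chaundy \cite{BC}. We also use Kronecker chains, the planar Loomis--Whitney count, and the Koszul complex of a commuting pair.

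\paragraph{Overview.} Section~\ref{sec:prelim} translates off-diagonal ranks into properties of subspaces of a field. Section~\ref{sec:rank} proves the three theorems and gives the matching constructions. Section~\ref{sec:finite} applies them to finite algorithms. Section~\ref{sec:storage} derives lower bounds on storage.

\paragraph{Notation.} The submatrix of $B$ with rows $i$ to $j$ and columns $k$ to $l$ is $B_{i:j,k:l}$, and $x_+=\max\{x,0\}$. For a subfield $\F$ of $\C$, we set $\cR=\F[\sigma,\tau]$ and $\K=\F(\sigma,\tau)$, and
\[
\cP_{a,b}(\F)=\{f\in\cR \mid \deg_\tau f\leq a,\ \deg_\sigma f\leq b\},\qquad
\cP_m(\F)=\{f\in\cR\mid \deg f\leq m\}.
\]
A number $\lambda\in\C$ \emph{satisfies an equation in} a space $\cP$ of polynomials if $f(\lambda,\overline\lambda)=0$ for some nonzero $f\in\cP$. Subspaces and dimensions are over $\F$ unless stated otherwise.

\section{Preliminaries}\label{sec:prelim}
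\subsection{Off-diagonal ranks}
For $B\in\C^{n\times n}$ and $0<k<n$, let
\[
a_k(B)=\rank B_{k+1:n,1:k},\qquad b_k(B)=\rank B_{1:k,k+1:n}=a_k(B^*).
\]
The matrix $B$ is \emph{$(a,b)$-quasiseparable} if $a_k(B)\leq a$ and $b_k(B)\leq b$ for all $k$. It is \emph{$m$-block tridiagonal} if it is block tridiagonal with square diagonal blocks of order at most $m$. A matrix with $m$ subdiagonals and $m$ superdiagonals is $m$-block tridiagonal. Both properties are preserved by direct sums. Reversing the order of the rows and columns exchanges $a_k$ and $b_{n-k}$.

\subsection{The boundary of a subspace}
\begin{definition}
Let $X$ be a linear operator and $V$ a finite-dimensional subspace. Set $V_X=\{v\in V\mid Xv\in V\}$. The \emph{boundary} of $V$ is
\[
\partial_XV=\dim(V+XV)-\dim V=\dim V-\dim V_X .
\]
\end{definition}
Both expressions are the rank of the map $v\mapsto Xv \bmod V$ on $V$. The boundary is unchanged if $X$ is replaced by $X-cI$ or by $X^{-1}$. If $B,B^*\in\F^{n\times n}$ and $U_k\subset\F^n$ is spanned by the first $k$ coordinate vectors, then
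\begin{equation}\label{eq:ranks}
a_k(B)=\partial_BU_k,\qquad b_k(B)=\partial_{B^*}U_k .
\end{equation}
The first part of the next lemma is the submodularity used in \cite[Prop.~6]{BSZ}.

\begin{lemma}\label{lem:boundary}
We have $\partial_X(V\cap V')+\partial_X(V+V')\leq\partial_XV+\partial_XV'$. Moreover, if $\pi$ is linear and $\pi X=X'\pi$, then $\partial_{X'}\pi(V)\leq\partial_XV$.
\end{lemma}
\begin{proof}
Write $\widehat V=V+XV$. Then $\widehat{V+V'}=\widehat V+\widehat{V'}$ and $\widehat{V\cap V'}\subset\widehat V\cap\widehat{V'}$, and the first claim follows by taking dimensions. For the second, $\pi$ maps $\widehat V/V$ onto $(\pi(V)+X'\pi(V))/\pi(V)$.
\end{proof}

\subsection{The field of an eigenvalue}
\begin{lemma}\label{lem:field}
Let $B$ be normal with $B,B^*\in\F^{n\times n}$, let $\lambda$ be an eigenvalue of $B$, and let $\LL=\F(\lambda)$. Then $\LL=\F(\overline\lambda)$, and there is a linear surjection $\pi:\F^n\to\LL$ such that
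\[
\pi(Bx)=\lambda\,\pi(x),\qquad \pi(B^*x)=\overline\lambda\,\pi(x).
\]
\end{lemma}
\begin{proof}
Take $0\neq u\in\LL^n$ with $u^\top B=\lambda u^\top$. Normality gives $u^\top B^*=\overline\lambda u^\top$, so $\overline\lambda\in\LL$. Exchanging $B$ and $B^*$ gives $\lambda\in\F(\overline\lambda)$. Let $\pi(x)=u^\top x$. The image of $\pi$ is nonzero and invariant under multiplication by $\lambda$. It is thus a nonzero ideal of the field $\LL$, and equals $\LL$.
\end{proof}

\section{The rank structure of normal matrices}\label{sec:rank}
In Sections~\ref{sub:lemmas} to~\ref{sub:block}, $B$ is a normal matrix with $B,B^*\in\F^{n\times n}$, and $\lambda$, $\LL$, $\pi$ are as in Lemma~\ref{lem:field}. We write
\[
s=\lambda,\qquad t=\overline\lambda,\qquad d=[\LL:\F],
\]
and we let $s$ and $t$ act on $\LL$ by multiplication. Each of them generates $\LL$. Therefore $\partial_sV\geq1$ and $\partial_tV\geq1$ for every subspace $V$ other than $0$ and $\LL$.

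\subsection{Preparatory lemmas}\label{sub:lemmas}
The first lemma is a form of the Kronecker chain decomposition. For $a=1$, compare \cite[Lem.~4]{BSZ}.

\begin{lemma}\label{lem:chains}
Let $V\neq\LL$ be a subspace of $\LL$ and $a=\partial_sV$. There are $v_1,\dots,v_a\in V$ and integers $k_1,\dots,k_a\geq1$ such that the vectors $s^hv_i$, $0\leq h<k_i$, form a basis of $V$. For such a basis, if $w,sw,\dots,s^{l-1}w\in V$ with $l\geq1$, then
\begin{equation}\label{eq:chains}
w=\sum_{i=1}^a p_i(s)v_i\quad\text{with}\quad p_i\in\F[\sigma],\quad \deg p_i\leq k_i-l ,
\end{equation}
where a negative bound means $p_i=0$.
\end{lemma}
\begin{proof}
Suppose that such a basis is given. The $\dim V+a$ vectors $s^hv_i$, $0\leq h\leq k_i$, span $V+sV$, so they form a basis of it. Hence, if $w=\sum p_i(s)v_i$ with $\deg p_i<k_i$ and $sw\in V$, then $\deg(\sigma p_i)<k_i$. Repeating this gives \eqref{eq:chains}.

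Existence is proved by induction on $\dim V$, the case $V=0$ being empty. If $V\neq0$, then $V'=V_s$ has codimension $a\geq1$ in $V$, so it has a basis of $a'=\partial_sV'$ chains. Lengthening each chain by one gives a basis of $V'+sV'$. This space has codimension $a-a'$ in $V$. We complete the basis with $a-a'$ chains of length one.
\end{proof}

Next, fix a basis $e_1,\dots,e_d$ of $\LL$, and let $S,T\in\F^{d\times d}$ be the matrices of $s$ and $t$. Define
\[
\ev:\cR^d\to\LL,\qquad \ev(x)=\sum_{i=1}^d x_i(s,t)\,e_i .
\]
A \emph{relation} is a vector $y\in\cR^d$ with $\ev(y)=0$. The columns of $\sigma I-S$ and $\tau I-T$ are relations. A matrix $\Phi$ of relations is \emph{sound} if every $x\in\cR^d$ in the $\K$-span of its columns is a relation. The matrix with no columns is sound. A matrix of rank $d$ is not.

\begin{lemma}\label{lem:sound}
Let $\Phi$ be sound and let $y$ be a relation such that $\Phi'=[\Phi\ \,y]$ is not sound. Let $q=\rank\Phi'$, and let $f\neq0$ be the greatest common divisor in $\cR$ of the $q\times q$ minors of $\Phi'$. Then $f(s,t)=0$.
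\end{lemma}
\begin{proof}
The two matrices have different spans, so $\rank\Phi=q-1$, and every nonzero $q\times q$ minor of $\Phi'$ uses the column $y$. Take $x=\Phi c+\gamma y\in\cR^d$, with $c$ and $\gamma$ over $\K$, such that $\ev(x)\neq0$. Replacing $y$ by $x$ multiplies each of these minors by $\gamma$, and the result lies in $\cR$. The reduced denominator of $\gamma$ thus divides all the minors, so $\gamma f\in\cR$. The vector $fx-(\gamma f)y$ lies in $\cR^d$ and in the span of $\Phi$. It is therefore a relation, which gives $f(s,t)\ev(x)=0$.
\end{proof}

\subsection{One pair of off-diagonal blocks}
We first prove an isoperimetric inequality in $\LL$. For a subspace $V$, let $\mu(V)=\min\{\dim V,\,d-\dim V\}$.

\begin{theorem}\label{thm:iso}
If a subspace $V\subset\LL$ satisfies $\partial_sV\leq a$, $\partial_tV\leq b$ and $ab<\mu(V)$, then $a,b\geq1$ and $\lambda$ satisfies an equation in $\cP_{a,b}(\F)$.
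\end{theorem}
\begin{proof}
Consider all subspaces $V'$ with $\partial_sV'\leq a$, $\partial_tV'\leq b$ and $\partial_sV'\cdot\partial_tV'<\mu(V')$. We replace $V$ by one of them with the least $\partial_s$, and we decrease $a$ and $b$ so that $a=\partial_sV$ and $b=\partial_tV$. Since $\mu(V)>0$, we have $a,b\geq1$. By minimality, no subspace $V'$ and integer $\alpha\geq1$ satisfy
\begin{equation}\label{eq:forbidden}
\partial_sV'\leq a-\alpha,\qquad \partial_tV'\leq b,\qquad |\dim V'-\dim V|\leq\alpha b .
\end{equation}
Indeed, these inequalities give $\partial_sV'\cdot\partial_tV'\leq ab-\alpha b<\mu(V)-\alpha b\leq\mu(V')$.

\emph{Step 1: the subspace $W=V_t$ has $\partial_sW=a$.} The spaces $W=V\cap t^{-1}V$ and $W'=V+t^{-1}V$ have dimensions $\dim V-b$ and $\dim V+b$. We have $\partial_tW\leq b$ because $W+tW\subset V$, and $\partial_tW'\leq b$ because $t^{-1}V\subset (W')_t$. Since \eqref{eq:forbidden} fails for $\alpha=1$, both $\partial_sW$ and $\partial_sW'$ are at least $a$. Their sum is at most $\partial_sV+\partial_s(t^{-1}V)=2a$ by Lemma~\ref{lem:boundary}. Hence $\partial_sW=a$.

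\emph{Step 2: a determinant that vanishes at $(s,t)$.} By Lemma~\ref{lem:chains}, $V$ has $a$ chains with first vectors $v_i$ and lengths $k_i$, and $W$ has $a$ chains with first vectors $w_j$ and lengths $l_j$. For $0\leq h<l_j$, both $s^hw_j$ and $s^htw_j$ lie in $V$. By \eqref{eq:chains}, there are $a\times a$ matrices $P$ and $\widetilde P$ over $\F[\sigma]$ such that
\[
w_j=\sum_iP_{ij}(s)v_i,\qquad tw_j=\sum_i\widetilde P_{ij}(s)v_i,\qquad \deg P_{ij},\ \deg\widetilde P_{ij}\leq k_i-l_j .
\]
Let $M=\tau P-\widetilde P$ and $f=\det M$. Then $\deg_\tau f\leq a$ and $\deg_\sigma f\leq\sum k_i-\sum l_j=b$. Moreover, $[v_1\ \cdots\ v_a]\,M(s,t)=0$ over the field $\LL$, so $f(s,t)=0$. It remains to show that $f\neq0$.

\emph{Step 3: the determinant is not the zero polynomial.} Otherwise, there is a nonzero row $\varphi\in\cR^{1\times a}$ with $\varphi M=0$. Define a linear map $\iota:V\to\cR$ by $\iota(s^hv_i)=\sigma^h\varphi_i$ for $0\leq h<k_i$. Then
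\begin{equation}\label{eq:intertwine}
\iota(sv)=\sigma\,\iota(v)\quad(v\in V_s),\qquad \iota(tw)=\tau\,\iota(w)\quad(w\in V_t).
\end{equation}
The first identity follows from \eqref{eq:chains} with $l=2$. For the second, take $w=s^hw_j$ with $h<l_j$. Then $\iota(tw)=\sigma^h(\varphi\widetilde P)_j=\tau\sigma^h(\varphi P)_j=\tau\,\iota(w)$.

Let $Y=\iota(V)\neq0$ and $V'=\ker\iota$, and set $\alpha=\dim Y-\dim\iota(V_s)$ and $\beta=\dim Y-\dim\iota(V_t)$. By \eqref{eq:intertwine}, $V'\cap V_s\subset (V')_s$. Therefore
\[
\partial_sV'\leq\dim V'-\dim(V'\cap V_s)=(\dim V-\dim Y)-(\dim V_s-\dim\iota(V_s))=a-\alpha .
\]
In the same way $\partial_tV'\leq b-\beta$, and in particular $\beta\leq b$.

Let $\Sigma\subset\mathbb{N}^2$ be the set of exponents of the lexicographic leading monomials of the nonzero elements of $Y$. It has $\dim Y$ points. Both $\iota(V_s)$ and $\sigma\iota(V_s)$ lie in $Y$. Hence all but at most $\alpha$ points $(i,j)\in\Sigma$ satisfy $(i+1,j)\in\Sigma$. The last point of $\Sigma$ on a horizontal line does not, so $\Sigma$ meets at most $\alpha$ horizontal lines. Likewise, it meets at most $\beta$ vertical lines. It follows that
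\[
1\leq\dim V-\dim V'=|\Sigma|\leq\alpha\beta\leq\alpha b .
\]
Thus $\alpha\geq1$ and $V'$ satisfies \eqref{eq:forbidden}, a contradiction.
\end{proof}

\begin{corollary}\label{cor:cut}
Let $0<k<n$, $a=a_k(B)$ and $b=b_k(B)$. If $ab<\min\{k,n-k\}-(n-d)$, then $a,b\geq1$ and $\lambda$ satisfies an equation in $\cP_{a,b}(\F)$.
\end{corollary}
\begin{proof}
Let $V=\pi(U_k)$. By \eqref{eq:ranks} and Lemma~\ref{lem:boundary}, $\partial_sV\leq a$ and $\partial_tV\leq b$. Since $k-(n-d)\leq\dim V\leq k$, we have $\mu(V)\geq\min\{k,n-k\}-(n-d)$. Theorem~\ref{thm:iso} applies.
\end{proof}

\subsection{Quasiseparable matrices}
Corollary~\ref{cor:cut} gives nothing when $ab\geq d/2$. If the ranks are bounded at every position, no condition on $ab$ is needed.

\begin{theorem}\label{thm:qs}
If $B$ is $(a,b)$-quasiseparable with $a,b\geq1$, then $\lambda$ satisfies an equation in $\cP_{a,b}(\F)$.
\end{theorem}
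\begin{proof}
If $d=1$, take $f=\sigma-\lambda$. Let $d\geq2$. After repetitions are removed, the spaces $\pi(U_k)$ form a chain $V_0\subset V_1\subset\dots\subset V_d=\LL$ with $\dim V_k=k$, $\partial_sV_k\leq a$ and $\partial_tV_k\leq b$. Choose the basis of $\LL$ so that $V_k=\spn(e_1,\dots,e_k)$, and identify $\LL$ with $\F^d$.

Let $\Phi_k$ have the \emph{$\sigma$-columns} $(\sigma I-S)v$, where $v$ runs through a basis of $(V_k)_s$, and the \emph{$\tau$-columns} $(\tau I-T)w$, where $w$ runs through a basis of $(V_k)_t$. We take these bases nested in $k$. The matrix $\Phi_k$ has at least $k-a$ columns of the first kind and at least $k-b$ of the second, and only its first $k$ rows can be nonzero.

Since $s,t\notin\F$, the matrix $\Phi_1$ has no columns and is sound. The matrix $\Phi_d$ has rank $d$ and is not. Let $k\geq2$ be the first index for which $\Phi_k$ is not sound. Then
\begin{equation}\label{eq:corank}
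\rank\Phi_{k-1}\leq k-2,
\end{equation}
for otherwise its span would contain the first coordinate vector, which is not a relation. Append the new columns of $\Phi_k$ to $\Phi_{k-1}$ one at a time. Start with one new $\sigma$-column, if there is any, and one new $\tau$-column, if there is any. Let $\Phi'$ be the first matrix obtained that is not sound. Let $q\leq k$ and $f$ be as in Lemma~\ref{lem:sound}, so that $f(s,t)=0$.

We claim that $\Phi'$ has at least $q-a$ $\sigma$-columns. If $q\leq k-1$, this already holds for $\Phi_{k-1}$. If $q=k$, at least two columns were appended, by \eqref{eq:corank}. Then $\Phi'$ either has more $\sigma$-columns than $\Phi_{k-1}$, or has all those of $\Phi_k$. In both cases it has at least $k-a$ of them.

The $\sigma$-columns are independent over $\K$, because $\sigma I-S$ is invertible. Some nonzero $q\times q$ minor of $\Phi'$ therefore uses all of them. It uses at most $a$ other columns, so its degree in $\tau$ is at most $a$. Since $f$ divides it, $\deg_\tau f\leq a$. The same argument with the $\tau$-columns gives $\deg_\sigma f\leq b$.
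\end{proof}

\subsection{Block tridiagonal matrices}\label{sub:block}
For a block tridiagonal matrix, we can bound the total degree.

\begin{theorem}\label{thm:block}
If $B$ is $m$-block tridiagonal, then $\lambda$ satisfies an equation in $\cP_m(\F)$.
\end{theorem}
\begin{proof}
Let $V_j$ be the image under $\pi$ of the coordinate space of the first $j$ blocks. Then $sV_j+tV_j\subset V_{j+1}$ and $\dim V_j-\dim V_{j-1}\leq m$. Choose a basis of $\LL$ adapted to this chain. Call \emph{level} of $e_i$ the least $\ell_i$ with $e_i\in V_{\ell_i}$. At most $m$ basis vectors share a level. Consider
\[
\Phi=\begin{bmatrix}\sigma I-S&\tau I-T\end{bmatrix},\qquad
\Psi=\begin{bmatrix}\tau I-T\\ S-\sigma I\end{bmatrix}.
\]
Both have rank $d$ and $\Phi\Psi=0$, so the kernel of $\Phi$ over $\K$ is the range of $\Psi$. Give columns $i$ and $d+i$ of $\Phi$ the level $\ell_i$. Their entries in row $h$ have degree at most $\ell_i+1-\ell_h$.

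Take the columns of $\Phi$ by nondecreasing level, and stop as soon as they are not sound. Let $J$ be the set of columns taken, $\ell$ the level of the last one, and $q$ the rank of the submatrix $\Phi_J$ that they form. Lemma~\ref{lem:sound} gives $f\neq0$ that vanishes at $(s,t)$ and divides all $q\times q$ minors of $\Phi_J$. We show that $\deg f\leq m$.

Let $j=|J|-q$. Regard the kernel of $\Phi_J$ as a subspace of $\K^{2d}$. It has a basis $Z=\Psi Y$ with $Y\in\K^{d\times j}$. After scaling a column of $Y$, the vector $y$ of maximal minors of $Y$ consists of polynomials without a common factor. By the Cauchy--Binet formula, the maximal minors $z_E$ of $Z$, indexed by sets $E$ of $j$ rows, are polynomials. Those taken from the upper half of $Z$ form the vector $C_j(\tau I-T)y$, where $C_j$ is the $j$th compound matrix. Those from the lower half form $C_j(S-\sigma I)y$. This has two consequences, which are trivial if $j=0$ and $z_\emptyset=1$.
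\begin{itemize}
\item The $z_E$ have no common factor. Such a factor would divide $\det C_j(\tau I-T)$, a nonzero polynomial in $\tau$ alone, and $\det C_j(S-\sigma I)$, a nonzero polynomial in $\sigma$ alone.
\item Some $D\subset\{1,\dots,d\}$ has $\deg z_D\geq j$. The diagonal entries of $C_j(\tau I-T)$ have degree $j$ and the others have lower degree, so it suffices to maximize $\deg y_D$. Since $z_D\neq0$, we have $D\subset J$.
\end{itemize}
Choose a set $H$ of $q$ independent rows of $\Phi_J$. The maximal minors of a matrix of full row rank are proportional, up to signs, to the complementary minors of a basis of its kernel. Thus $\det\Phi_{H,J\setminus E}=\pm\gamma z_E$ for all $E\subset J$ with $|E|=j$, where $0\neq\gamma\in\K$. By the first consequence, $\gamma$ is a polynomial and is the greatest common divisor of these minors. Hence $f$ divides $\gamma$. By the second,
\[
\deg f\leq\deg\det\Phi_{H,J\setminus D}-j .
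\]
Put $u_i=\ell-\ell_i$. The entries of columns $i$ and $d+i$ in row $h$ have degree at most $(u_h+1)-u_i$. The set $J$ contains both columns if $u_i>0$ and neither if $u_i<0$. Therefore
\[
\deg f\leq\sum_{h\in H}(u_h+1)-2\sum_{i=1}^d(u_i)_++\sum_{i\in D}(u_i-1)
\leq\sum_{i=1}^d\big[(u_i+1)_+-2(u_i)_++(u_i-1)_+\big].
\]
The bracket is $1$ if $u_i=0$ and $0$ otherwise. The sum is the number of basis vectors of level $\ell$, which is at most $m$.
\end{proof}

\subsection{The algorithm in exact arithmetic}
We now prove converses to Theorems~\ref{thm:qs} and~\ref{thm:block}. The quasiseparable forms come from Algorithm~\ref{alg}, which is a block Arnoldi process started from $v,A^*v,\dots,(A^*)^{a-1}v$. Part~(i) of Theorem~\ref{thm:converse} is the construction of \cite{EI}.

\begin{algorithm}[ht]
\caption{Exact arithmetic reduction of a normal matrix to quasiseparable form}\label{alg}
\begin{algorithmic}
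\STATE \textbf{Input:} A normal matrix $A\in\C^{n\times n}$, a vector $v\neq0$ and an integer $a\geq1$.
\STATE \textbf{Output:} An orthonormal basis $Q$ of $\cK=\spn\{A^iv\mid i\geq0\}$.
\FOR{$i=0,\dots,n-1$ and, for each $i$, $j=0,\dots,a-1$}
\STATE \textbf{step 1:} Orthogonalize $A^i(A^*)^jv$ against the columns of $Q$ found so far.
\STATE \textbf{step 2:} If the result is nonzero, normalize it and append it to $Q$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:converse}
Let $\F$ be closed under conjugation and under square roots of positive elements. Let $A\in\F^{n\times n}$ be normal and $a,b,m\geq1$. There is a unitary $Q\in\F^{n\times n}$ such that $Q^*AQ$ is
\begin{enumerate}
\item[(i)] $m$-block tridiagonal, if every eigenvalue satisfies an equation in $\cP_m(\F)$;
\item[(ii)] $(a,b+1)$-quasiseparable, if every eigenvalue satisfies an equation in $\cP_{a,b}(\F)$;
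\item[(iii)] $(a,b)$-quasiseparable, if the hypothesis of (ii) holds and every polynomial of degree at most $a$ over $\F$ splits in $\F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f$ be an equation of some eigenvalue, and take $0\neq v\in\F^n$ with $f(A,A^*)v=0$. The matrix $A^*$ is a polynomial in $A$. Its coefficients can be taken in $\F$, because they solve a linear system over $\F$. Hence $\cK=\F[A]v$ and its orthogonal complement are invariant under $A$ and $A^*$. The Gram--Schmidt process stays in $\F$, so by induction it suffices to treat $\cK$. The map $\psi(g)=g(A,A^*)v$ sends $\cR/(f)$ onto $\cK$. It turns multiplication by $\sigma$ and $\tau$ into $A$ and $A^*$.

(i) Let $\cK_j=\psi(\cP_j(\F))$. Both $A$ and $A^*$ map $\cK_j$ into $\cK_{j+1}$, so an orthonormal basis adapted to this chain gives a block tridiagonal matrix. The space $\cK_j/\cK_{j-1}$ is a quotient of the homogeneous polynomials of degree $j$ modulo the multiples of the leading homogeneous part of $f$. Its dimension is at most $j+1-(j+1-\deg f)_+\leq m$.

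(ii) Multiplying $f$ by a monomial, we may assume that $\deg_\tau f=a$ and $\deg_\sigma f=b$. Let $X_j$ be the space of polynomials in $\tau$ of degree less than $j$, and set
\begin{equation}\label{eq:Y}
Y_{ia+j}=\spn\{\sigma^h\tau^l\mid h<i,\ l<a\}+\sigma^iX_j,\qquad i\geq0,\quad 0\leq j<a .
\end{equation}
These spaces contain no nonzero multiple of $f$, so $Y_k$ has dimension $k$ in $\cR/(f)$. We compute boundaries in this quotient. First, $\sigma Y_k\subset Y_{k+a}$, so $\partial_\sigma Y_k\leq a$. Next, $Y_{ia}+\tau Y_{ia}$ is spanned by the $i(a+1)$ monomials $\sigma^h\tau^l$ with $h<i$ and $l\leq a$. Their span contains $\sigma^hf$ for $0\leq h<i-b$. Thus $\partial_\tau Y_{ia}\leq\min\{i,b\}$. Since $\dim(X_j+\tau X_j)\leq j+1$, we obtain
\begin{equation}\label{eq:plusone}
\partial_\tau Y_{ia+j}\leq\min\{i,b\}+1 .
\end{equation}
The spaces $\psi(Y_k)$ grow by at most one dimension at a time and exhaust $\cK$. Algorithm~\ref{alg} computes an orthonormal basis adapted to them. Lemma~\ref{lem:boundary} gives the claim.

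(iii) With $f$ as in (ii), choose a rational $c$ that is not an eigenvalue and for which $g(\tau)=f(c,\tau)$ has degree $a$. Replace $f$ by $\sigma^bf(c+1/\sigma,\tau)$, whose coefficient of $\sigma^b$ is $g$. In the definition of $\psi$, let $\sigma$ act as $(A-cI)^{-1}$. This operator has the same boundaries as $A$ and generates the same space $\cK$. Let $\theta_1,\dots,\theta_a\in\F$ be the roots of $g$. In \eqref{eq:Y}, replace $X_j$ by
\[
\widetilde X_j=\frac{g(\tau)}{(\tau-\theta_1)\cdots(\tau-\theta_j)}\,X_j .
\]
These spaces are nested, $\widetilde X_a=X_a$, and $\widetilde X_j+\tau\widetilde X_j\subset\widetilde X_j+\F g$. The argument of (ii) still applies. For $i<b$, the bound \eqref{eq:plusone} is at most $b$. For $i\geq b$, we have $\sigma^ig-\sigma^{i-b}f\in Y_{ia}+\tau Y_{ia}$, so the term $+1$ in \eqref{eq:plusone} disappears.
\end{proof}

\section{Analysis of finite algorithms}\label{sec:finite}
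The results of Section~\ref{sec:rank} place no restriction on an eigenvalue that belongs to $\F$. We now show that a finite algorithm cannot separate the eigenvalues of a generic matrix. An equation for one of them is then an equation for all of them, and this forces a high degree.

\subsection{The model of computation}
We fix a countable field $\F_0\subset\C$ of constants that contains $\mathrm{i}=\sqrt{-1}$ and is closed under conjugation.

\begin{definition}\label{def:form}
Let $A$ be normal and $\nu\geq2$. A field $\F$ is \emph{$\nu$-elementary} if there is a finite chain $\F_1\subset\dots\subset\F_N=\F$ with the following properties. The field $\F_1$ is generated over $\F_0$ by the entries of $A$ and $A^*$. Each $\F_{j+1}$ is the splitting field over $\F_j$ of a binomial $z^h-c$ or of a polynomial of degree less than $\nu$. A \emph{$\nu$-elementary form} of $A$ is a matrix $B$, unitarily similar to $A$, such that the entries of $B$ and $B^*$ lie in a $\nu$-elementary field.
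\end{definition}

This covers every algorithm that stops after finitely many arithmetic operations, conjugations, comparisons and radicals. Householder reflectors, Givens rotations, Krylov processes and any finite number of QR steps with the usual shifts are examples. The algorithm may also compute eigenvalue, Schur and singular value decompositions of matrices of order less than $\nu$.\footnote{When such a decomposition is not unique, we assume that the choice is made with the same operations.} No bound is placed on the number of steps.

We consider two families of inputs $A=A(\xi)$, with eigenvalues $\lambda_j=x_j+\mathrm{i}y_j$, $j=1,\dots,\nu$.
\begin{itemize}
\item \emph{Real case.} Here $n=2p+r$ with $p\geq6$, the parameter is $\xi=(U,x,y,\breve\lambda)\in\mathrm{SO}(n)\times\R^n$, and
\[
A=U\,\mathrm{diag}\left(\begin{bmatrix}x_1&-y_1\\y_1&x_1\end{bmatrix},\dots,\begin{bmatrix}x_p&-y_p\\y_p&x_p\end{bmatrix},\breve\lambda_1,\dots,\breve\lambda_r\right)U^\top .
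\]
We set $\nu=p$ and $\Lambda=\{\lambda_1,\overline{\lambda_1},\dots,\lambda_p,\overline{\lambda_p}\}$.
\item \emph{Complex case.} Here $n\geq5$, $\xi=(U,x,y)\in\mathrm{U}(n)\times\R^{2n}$, and $A=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)\,U^*$. We set $\nu=n$, $r=0$ and $\Lambda=\{\lambda_1,\dots,\lambda_n\}$.
\end{itemize}
We call $A(\xi)$ \emph{generic} if every polynomial over $\F_0$ in the real coordinates that vanishes at $\xi$ vanishes on the whole parameter space. This space is a connected real-analytic manifold, and there are countably many such polynomials. Hence almost every $\xi$, for the product of the Haar and Lebesgue measures, gives a generic matrix. For a generic matrix, $|\Lambda|=n-r$, no entry of $U$ is zero, and the $2\nu$ numbers $\lambda_j,\overline{\lambda_j}$ are algebraically independent over $\mathbb{Q}$.

\subsection{The equations of a generic spectrum}
The next lemma is the Abel--Ruffini argument in our setting. The Galois theory used can be found in \cite[Ch.~VI]{Lang}.

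\begin{lemma}\label{lem:galois}
Let $A$ be generic. Every $\nu$-elementary field lies in a field $\F$ such that $[\F(\lambda_1):\F]=n-r$, and such that every $f\in\F[\sigma,\tau]$ with $f(\lambda_1,\overline{\lambda_1})=0$ satisfies $f(\lambda,\overline\lambda)=0$ for all $\lambda\in\Lambda$.
\end{lemma}
\begin{proof}
In the complex case, let $G$ be the alternating group $\mathfrak{A}_\nu$. It permutes the eigenvalues together with the columns of $U$. In the real case, let $G$ be generated by the even permutations of the $2\times2$ blocks, together with their columns of $U$, and by maps $\epsilon_{jk}$, $j\neq k$. The map $\epsilon_{jk}$ changes the signs of $y_j$, $y_k$ and of the columns $2j$, $2k$ of $U$. In both cases, $G$ acts on the parameter space by signed permutations of the coordinates and leaves $A$ and $A^*$ unchanged.

By genericity, $G$ acts faithfully by $\F_0$-automorphisms on the field $\E=\F_0(\xi)$. It permutes the pairs $(\lambda,\overline\lambda)$, $\lambda\in\Lambda$, transitively. The fixed field $\E^G$ contains $\F_1$, and $\Gal(\E/\E^G)=G$ by Artin's theorem.

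Every nontrivial quotient of $G$ maps onto the simple group $\mathfrak{A}_\nu$. This is clear in the complex case. In the real case, let $N$ be a normal subgroup whose image in $\mathfrak{A}_\nu$ is nontrivial, hence all of $\mathfrak{A}_\nu$. Some $g\in N$ maps $\{1,2\}$ to $\{1,3\}$. Then $N$ contains $g\epsilon_{12}g^{-1}\epsilon_{12}=\epsilon_{23}$ and all its conjugates, so $N=G$.

Adjoin $\E^G$ to every field of the chain in Definition~\ref{def:form}, so that now $\F_1=\E^G$. Suppose that $\Gal(\E\F_j/\F_j)=G$. Since $\F_{j+1}/\F_j$ is Galois, $\Gal(\E\F_{j+1}/\F_{j+1})$ is a normal subgroup of $G$, and the quotient is also a quotient of $\Gal(\F_{j+1}/\F_j)$. The latter group is solvable or has order at most $(\nu-1)!<\nu!/2$. It cannot map onto $\mathfrak{A}_\nu$, so the quotient is trivial. By induction, the last field $\F$ satisfies $\Gal(\E\F/\F)=G$. Both claims follow from transitivity.
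\end{proof}

To count the equations of the whole set $\Lambda$, define
\[
m_*=\begin{cases}\lceil2\sqrt{p+1}\,\rceil-2&\text{in the real case,}\\[2pt] \lfloor(\sqrt{8n+1}-1)/2\rfloor&\text{in the complex case,}\end{cases}
\]
and let $N(a,b)=(a+1)(b+1)$, except that $N(a,a)=(a+1)(a+2)$ in the real case.

\begin{lemma}\label{lem:count}
Let $A$ be generic. A nonzero $f\in\cP_{a,b}(\C)$ with $f(\lambda,\overline\lambda)=0$ for all $\lambda\in\Lambda$ exists if and only if $N(a,b)>n-r$. Such an $f$ exists in $\cP_m(\C)$ if and only if $m\geq m_*$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{The optimal condensed forms}
\begin{theorem}\label{thm:main}
Let $A$ be generic, either real with $\nu=p\geq6$ pairs of nonreal eigenvalues and $r$ real eigenvalues, or complex with $\nu=n\geq5$ and $r=0$. Let $a,b,m\geq1$ and $0<k<n$.
\begin{enumerate}
\item[(i)] Every $\nu$-elementary form $B$ of $A$ satisfies
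\begin{equation}\label{eq:main}
a_k(B)\,b_k(B)\geq\min\{k,n-k\}-r .
\end{equation}
If $r=0$ and $ab\geq\min\{k,n-k\}$, then some $\nu$-elementary form has $a_k(B)\leq a$ and $b_k(B)\leq b$.
\item[(ii)] $A$ has an $(a,b)$-quasiseparable $\nu$-elementary form if and only if $N(a,b)>n-r$.
\item[(iii)] $A$ has an $m$-block tridiagonal $\nu$-elementary form if and only if $m\geq m_*$.
\end{enumerate}
The forms in (i) and (iii) need only arithmetic operations and square roots, and are obtained by a real orthogonal similarity if $A$ is real. The same holds for an $(a,b+1)$-quasiseparable form when $N(a,b)>n-r$.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Let $B$ be a $\nu$-elementary form. Apply Section~\ref{sec:rank} to $B$ with $\lambda=\lambda_1$ and the field $\F$ of Lemma~\ref{lem:galois}, so that $d=n-r$. Any equation of $\lambda_1$ over $\F$ holds on all of $\Lambda$. Necessity in (ii) and (iii) thus follows from Theorems~\ref{thm:qs} and~\ref{thm:block} and Lemma~\ref{lem:count}.

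Suppose that \eqref{eq:main} fails, and write $a=a_k(B)$ and $b=b_k(B)$. The right-hand side of \eqref{eq:main} is at most $\lfloor d/2\rfloor$, so $2ab+2\leq d$. Corollary~\ref{cor:cut} and Lemma~\ref{lem:count} give $a,b\geq1$ and $N(a,b)>d$. However, $(a+1)(b+1)\leq2ab+2$. We must therefore be in the real case with $a=b$ and $(a+1)(a+2)>d\geq12$. Then $a\geq3$, so $(a+1)(a+2)\leq2a^2+2\leq d$, a contradiction.

\emph{Construction for (i).} Let $r=0$. By reversing the order of the basis and exchanging $a$ and $b$, we may assume that $k\leq n/2$. In particular $k\leq\nu$. Run Algorithm~\ref{alg} with $v$ the first coordinate vector. This vector has a nonzero component along every eigenvector, so $Q$ is square. The space $Y_k$ in \eqref{eq:Y} is spanned by $k$ monomials. By algebraic independence, none of its nonzero elements vanishes at all $\nu$ points $(\lambda_j,\overline{\lambda_j})$; see \eqref{eq:generic}. The first $k$ columns of $Q$ therefore span $\{g(A,A^*)v\mid g\in Y_k\}$. In $\cR$, we have $\partial_\sigma Y_k\leq a$ and $\partial_\tau Y_k\leq\lceil k/a\rceil\leq b$. Lemma~\ref{lem:boundary} gives the claim.

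\emph{Constructions for (ii) and (iii).} A polynomial $f$ vanishes at all $(\lambda,\overline\lambda)$, $\lambda\in\Lambda$, if and only if $f(A,A^*)(A-A^*)=0$. This is a linear system over the field generated by the entries of $A$ and $A^*$. The equation given by Lemma~\ref{lem:count} can thus be taken over this field. Real eigenvalues satisfy $\sigma-\tau=0$. Apply parts (i) and (ii) of Theorem~\ref{thm:converse} to the closure of this field under square roots of positive elements, which is real if $A$ is real. This proves sufficiency in (iii) and the last sentence of the theorem.

For sufficiency in (ii), we may assume that $a\leq b$, by reversal. We may also assume that $a<\nu$, since $N(\nu-1,b)\geq\nu^2>n-r$ when $b\geq\nu$. Now close the field also under roots of polynomials of degree at most $a$, and apply Theorem~\ref{thm:converse}(iii). Any finite subset of either closure lies in a $\nu$-elementary field.
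\end{proof}

\begin{remark}
The value of $\nu$ cannot be increased. In the real case with $r=0$, the method of \cite{MG} reaches the real Schur form with one bidiagonal SVD of order $p$. This form is tridiagonal and $(p+1)$-elementary. For example, take $n=1000$. With any number of eigenvalue problems of order $499$, the least block size is $43$ and the least balanced quasiseparable order is $(31,31)$. One problem of order $500$ gives the full decomposition.
\end{remark}

\section{Application: the storage of condensed forms}\label{sec:storage}
Inequality \eqref{eq:main} applies to any storage format that bounds off-diagonal ranks. We give three examples. A \emph{core factor} is a matrix that is diagonal except for one $2\times2$ principal block in two consecutive rows. The Schur parametric form of a unitary matrix is a product of $n-1$ core factors and a diagonal matrix. The \emph{envelope} of $B$ is the set of off-diagonal positions stored in the variable-band format. Below the diagonal, it contains each row from its first nonzero entry onward. Above the diagonal, it does the same for each column.

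\begin{corollary}\label{cor:storage}
Let $A$ be as in Theorem~\ref{thm:main} with $r=0$, and let $B$ be a $\nu$-elementary form of $A$. Set
\[
\Gamma_n=\sum_{k=1}^{n-1}\sqrt{\min\{k,n-k\}}\ \sim\ \frac{\sqrt2}{3}\,n^{3/2}.
\]
\begin{enumerate}
\item[(i)] Any expression for $B$ built from diagonal matrices and core factors by sums, products and inverses has at least $\Gamma_n$ occurrences of core factors.
\item[(ii)] The envelope of $B$ has at least $2\Gamma_n$ positions.
\item[(iii)] For every index set $J$ with $n/3\leq|J|\leq2n/3$, one of $B_{J,J^c}$ and $B_{J^c,J}$ has rank at least $\sqrt{n/3}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The ranks $a_k$ and $b_k$ are subadditive under sums and products, and are unchanged by inversion. If $c_k$ occurrences act on rows $k$ and $k+1$, then $a_k(B),b_k(B)\leq c_k$. By \eqref{eq:main}, $c_k\geq\sqrt{\min\{k,n-k\}}$.

(ii) The lower part of the envelope meets column $k$ once for each nonzero row of $B_{k+1:n,1:k}$, hence at least $a_k(B)$ times. Likewise, the upper part meets row $k$ at least $b_k(B)$ times. Now use $a_k+b_k\geq2\sqrt{a_kb_k}$.

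(iii) A symmetric permutation of $B$ is again a $\nu$-elementary form. Apply \eqref{eq:main} with $k=|J|$.
\end{proof}

By (ii), the $\mathcal{O}(n^{3/2})$ storage of \cite{EI} has the optimal order among variable-band forms. Every binary cluster tree on the $n$ indices has a node as in (iii). Hence hierarchically semiseparable forms also need ranks of order $\sqrt n$, whatever the ordering of the indices.

\section{Conclusion}
We related the off-diagonal ranks of a normal matrix to the equations $f(\lambda,\overline\lambda)=0$ that its eigenvalues satisfy over the field of its entries. The classical condensed forms correspond to the equations $\sigma-\tau$, $\sigma+\tau$ and $\sigma\tau-1$. A generic spectrum has no equation of low degree. For such inputs, we obtained the exact limits of finite algorithms for one pair of off-diagonal blocks (when $r=0$), for quasiseparable forms and for block tridiagonal forms. In particular, a solver that wants a form with bounded off-diagonal ranks before its iterative phase cannot get it from $A$ by a unitary similarity. It has to condense another matrix, such as the skew-symmetric part.

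Two questions remain open. We do not know the least number of nonzeros in a $\nu$-elementary form when the sparsity pattern is arbitrary. We also did not study Algorithm~\ref{alg} in floating point arithmetic, where the powers of $A$ should not be formed explicitly.

\appendix
\section{Proof of Lemma~\ref{lem:count}}\label{app}
Write $z_j=(\lambda_j,\overline{\lambda_j})$ and $\E_j=\mathbb{Q}(z_1,\dots,z_j)$. By algebraic independence, no nonzero polynomial over $\E_{j-1}$ vanishes at any $z_h$ with $h\geq j$. Let $\cP$ be a finite-dimensional complex space of polynomials with a rational basis. Its elements that vanish at $z_1,\dots,z_{j-1}$ form a space with a basis over $\E_{j-1}$. If this space is nonzero, the point $z_j$ imposes a new condition on it. Hence
\begin{equation}\label{eq:generic}
\dim_\C\{f\in\cP\mid f(z_1)=\dots=f(z_\nu)=0\}=(\dim_\C\cP-\nu)_+ .
\end{equation}
The spaces $\cP_{a,b}(\C)$ and $\cP_m(\C)$ have dimensions $(a+1)(b+1)$ and $(m+1)(m+2)/2$. This proves the complex case.

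In the real case, let $\cP$ be one of these two spaces. It contains all divisors of its nonzero elements. Write $f^\sharp(\sigma,\tau)=f(\tau,\sigma)$ and $\cP^{\mathrm{sym}}=\{f\in\cP\mid f^\sharp=f\}$. Let $\mathcal{Z}_j$ be the space of $f\in\cP$ such that both $f$ and $f^\sharp$ vanish at $z_1,\dots,z_j$. It has a basis over $\E_j$. We claim that
\begin{equation}\label{eq:sym}
\mathcal{Z}_p\neq0\iff\dim_\C\cP>2p\quad\text{or}\quad\dim_\C\cP^{\mathrm{sym}}>p .
\end{equation}
The implication from right to left follows by counting conditions.

Conversely, let $0\neq f\in\mathcal{Z}_p$ and $\dim_\C\cP\leq2p$. Write $f=hf_0$ with $h=\gcd(f,f^\sharp)$. Then $h^\sharp=\pm h$, and $f_0$ is coprime to $f_0^\sharp$. For some $j\leq p$, the space $\mathcal{Z}_j$ has codimension at most one in $\mathcal{Z}_{j-1}$. For any two elements $g,g'$ of a basis of $\mathcal{Z}_{j-1}$ over $\E_{j-1}$, the polynomial $g'g^\sharp-g(g')^\sharp$ then vanishes at $z_j$, so it is zero. Fix $g$ in this basis. By linearity, $fg^\sharp=gf^\sharp$, that is, $f_0g^\sharp=\pm gf_0^\sharp$. Thus $f_0$ divides $g$. Since $g(z_p)\neq0$, we get $f_0(z_p)\neq0$ and $h(z_p)=0$.

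The polynomial $h$ does not depend on the numbering of the points, so it vanishes at every $z_j$. Either $h$ or $h/(\sigma-\tau)$ is therefore a nonzero element of $\cP^{\mathrm{sym}}$ that vanishes at $z_1,\dots,z_p$. By \eqref{eq:generic}, $\dim_\C\cP^{\mathrm{sym}}>p$. This proves \eqref{eq:sym}.

For $\cP=\cP_{a,b}(\C)$ with $a\leq b$, we have $\dim_\C\cP^{\mathrm{sym}}=(a+1)(a+2)/2$, and \eqref{eq:sym} becomes $N(a,b)>2p$. The case $a\geq b$ is symmetric. For $\cP=\cP_m(\C)$, we have $\dim_\C\cP^{\mathrm{sym}}=\lfloor(m+2)^2/4\rfloor\geq\frac12\dim_\C\cP$. Then \eqref{eq:sym} becomes $(m+2)^2\geq4(p+1)$, which is $m\geq m_*$. \qed

\end{document}
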